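\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\KK{\mathcal{K}}
\newcommand\TT{\mathcal{T}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\dx{\,\mathrm{d}x}
\newcommand\dt{\,\mathrm{d}t}
\newcommand\weakly{\rightharpoonup}
\newcommand\weaklystar{\stackrel{\star}{\rightharpoonup}}
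\DeclareMathOperator\dom{dom}
\DeclareMathOperator\sign{sign}

\title{A short proof of the second-order conditions\\ for spatio-temporally sparse optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the results of Borchard and Wachsmuth
(J.\ Nonsmooth Anal.\ Optim.\ 5, 2024, 12604)
on second subderivatives and no-gap second-order conditions
for three sparsity functionals with box constraints.
The functionals are treated at once, as instances of a single mixed norm.
The lower bound for the subderivative comes from the Cauchy--Schwarz inequality,
and recovery sequences come from multiplication by characteristic functions.
The same argument settles the case that had remained open,
namely the $L^2(0,T;L^1(\Omega))$-norm at the zero control.
\end{abstract}

\noindent\textbf{MSC:} 49K27, 49K20, 49J52

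\section{Introduction}

Let $\Omega\subset\R^d$ be non-empty, open and bounded, let $T>0$, and put $\Omega_T:=\Omega\times(0,T)$.
For real numbers $\alpha<\beta$ and $\mu>0$, we study the problem
\begin{equation}\label{eq:prob}
 \text{Minimize}\quad F(u)+\mu j(u)
 \quad\text{over}\quad
 \Uad:=\{u\in L^2(\Omega_T)\mid \alpha\le u\le\beta\text{ a.e.}\}.
\end{equation}
Here $F$ is smooth and $j$ is one of the norms
\begin{equation}\label{eq:js}
 j_1(u):=\norm{u}_{L^1(\Omega_T)},\qquad
 j_2(u):=\norm{u}_{L^2(0,T;L^1(\Omega))},\qquad
 j_3(u):=\norm{u}_{L^1(\Omega;L^2(0,T))}.
\end{equation}
We collect the nonsmooth terms in
\begin{equation}\label{eq:G}
 G:=\mu j+\delta_{\Uad},
\end{equation}
where $\delta_{\Uad}$ equals $0$ on $\Uad$ and $\infty$ elsewhere.

Second-order conditions for an $L^1$-cost go back to \cite{CHW12}.
Casas, Herzog, and Wachsmuth \cite{CHW17} treated all three norms for a semilinear parabolic equation
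and found the expressions that serve as their second derivatives.
Other state equations are considered, e.g., in \cite{HN22,Giang26}.
The work closest to ours is that of Borchard and Wachsmuth \cite{BW24}.
They identified these expressions with the weak second subderivative of $G$
and proved that $G$ is strongly twice epi-differentiable.
With the abstract theory of \cite{CW18,WW22}, they deduced that quadratic growth in an $L^2(\Omega_T)$-ball
is characterized by a second-order condition, provided that $F$ contains a Tikhonov term.
For $j_3$ without control constraints, optimality in such a ball was obtained earlier in \cite{CMR17}.
For $j_2$ at the control $\bar u=0$, the subderivative and the necessary condition were left open in \cite{BW24}.

The main work in \cite{BW24} is the computation of the subderivatives.
It is done separately for each norm and takes seventeen lemmas, together with results on the norms from \cite{CHW17}.
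We replace it by four short lemmas, which rest on three observations.
First, all norms in \eqref{eq:js} are of the type $L^1(L^2(L^1))$,
and only the Hilbert norm in the middle contributes curvature.
Second, the Cauchy--Schwarz inequality bounds the second-order difference quotient of a Hilbert norm from below
by an expression that passes to weak limits.
This makes third-order expansions and estimates of exceptional sets unnecessary.
Third, a recovery sequence need not consist of critical directions.
We set the given direction to zero wherever a step of length $\tau$ would violate a bound or change the sign of the control.
By monotonicity of the norm, the resulting first-order error is $o(\tau)$, which is enough.
Hence we need neither multipliers nor a pointwise description of the critical cone,
and the open case requires no separate argument.

Section~\ref{sec:abstract} contains the abstract no-gap theorem with its proof.
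The subderivatives are computed in Section~\ref{sec:sub}, see Theorem~\ref{thm:sub}.
In Section~\ref{sec:ocp} we obtain the optimality conditions for the parabolic problem, see Theorem~\ref{thm:ocp}.
Apart from textbook facts, the only results used without proof concern the smooth part $F$ of that problem.

\section{Abstract no-gap conditions}\label{sec:abstract}

In this section, $G$ is a general functional. We write $\tau_k\searrow0$ for a null sequence of positive numbers.

\begin{assumption}\label{asm:standing}
The space $X$ is the dual of a separable Banach space $Y$.
We are given $G\colon X\to(-\infty,\infty]$, $F\colon\dom(G)\to\R$ and $\bar u\in\dom(G)$,
as well as $F'(\bar u)\in Y$ and a bounded bilinear form $F''(\bar u)$ on $X$, such that
\begin{equation}\label{eq:taylor}
 F(\bar u+\tau_kv_k)=F(\bar u)+\tau_k\dual{F'(\bar u)}{v_k}+\tfrac12\tau_k^2F''(\bar u)v_k^2+o(\tau_k^2)
\end{equation}
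whenever $\tau_k\searrow0$, $v_k\weaklystar v$ and $\bar u+\tau_kv_k\in\dom(G)$.
We put $J:=F+G$ on $\dom(G)$ and $J:=\infty$ elsewhere.
\end{assumption}

\begin{definition}[Second Subderivative]\label{def:sub}
For fixed $w\in Y$, and for $\tau>0$ and $v\in X$, let
\begin{align*}
 \Delta_\tau(v)&:=\frac{2}{\tau^2}\bigl(G(\bar u+\tau v)-G(\bar u)-\tau\dual wv\bigr),\\
 G''(\bar u,w;v)&:=\inf\Bigl\{\liminf_{k\to\infty}\Delta_{\tau_k}(v_k)\Bigm|\tau_k\searrow0,\ v_k\weaklystar v\Bigr\}.
\end{align*}
We call $G$ \emph{strongly twice epi-differentiable} at $\bar u$ for $w$ if, for every $v\in X$ and every $\tau_k\searrow0$,
there is a \emph{recovery sequence}, i.e., a sequence with $v_k\to v$ in norm and $\Delta_{\tau_k}(v_k)\to G''(\bar u,w;v)$.
\end{definition}

For the rest of this section, $w:=-F'(\bar u)$. We compare the growth condition
\begin{equation}\label{eq:QG}\tag{QG}
 \exists\varepsilon>0:\qquad J(u)\ge J(\bar u)+\frac c2\norm{u-\bar u}_X^2
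 \quad\text{whenever }\norm{u-\bar u}_X\le\varepsilon
\end{equation}
with the second-order condition
\begin{equation}\label{eq:SSC}\tag{SSC}
 F''(\bar u)v^2+G''(\bar u,w;v)>0\qquad\forall v\in X\setminus\{0\}
\end{equation}
and the non-degeneracy condition
\begin{equation}\label{eq:NDC}\tag{NDC}
 \liminf_{k\to\infty}\bigl(F''(\bar u)v_k^2+\Delta_{\tau_k}(v_k)\bigr)>0
 \quad\text{whenever }\tau_k\searrow0,\ v_k\weaklystar0,\ \norm{v_k}_X=1.
\end{equation}
The next theorem contains \cite[Theorem~2.20]{BW24}.
Parts (i) and (iii) are due to \cite{CW18,WW22}, and part (ii) is due to \cite{BW24}.
The proof is a condensed form of theirs, and we claim no novelty for it.

\begin{theorem}[No-Gap Condition]\label{thm:abstract}
Let Assumption~\ref{asm:standing} hold.
\begin{enumerate}
\item Suppose that $v\mapsto F''(\bar u)v^2$ is sequentially weak-$\star$ upper semicontinuous,
or that $G$ is strongly twice epi-differentiable at $\bar u$ for $w$.
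If \eqref{eq:QG} holds with $c\ge0$, then
$F''(\bar u)v^2+G''(\bar u,w;v)\ge c\norm v_X^2$ for all $v\in X$.
\item If \eqref{eq:QG} holds with $c>0$, then \eqref{eq:NDC} holds.
\item Suppose that $v\mapsto F''(\bar u)v^2$ is sequentially weak-$\star$ lower semicontinuous.
If \eqref{eq:SSC} and \eqref{eq:NDC} hold, then \eqref{eq:QG} holds with some $c>0$.
\end{enumerate}
In particular, under the suppositions of \textup{(i)} and \textup{(iii)},
\eqref{eq:QG} holds with some $c>0$ if and only if both \eqref{eq:SSC} and \eqref{eq:NDC} hold.
\end{theorem}

\begin{proof}
If $\tau_k\searrow0$ and $v_k\weaklystar v$, then $(v_k)$ is bounded, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:Jquot}
 \frac2{\tau_k^2}\bigl(J(\bar u+\tau_kv_k)-J(\bar u)\bigr)=F''(\bar u)v_k^2+\Delta_{\tau_k}(v_k)+o(1),
\end{equation}
both sides being $\infty$ when $\bar u+\tau_kv_k\notin\dom(G)$. So \eqref{eq:QG} implies
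\[
 \liminf_{k\to\infty}\bigl(F''(\bar u)v_k^2+\Delta_{\tau_k}(v_k)\bigr)\ge c\liminf_{k\to\infty}\norm{v_k}_X^2\ge c\norm v_X^2 .
\]
The first inequality proves (ii).
For (i), either use upper semicontinuity and take the infimum over all sequences, or insert a recovery sequence.

If \eqref{eq:QG} fails for every $c>0$, there are $\tau_k\searrow0$ and unit vectors $v_k$
for which the left-hand side of \eqref{eq:Jquot} is less than $1/k$.
Along a subsequence, $v_k\weaklystar v$, and $v\ne0$ by \eqref{eq:NDC}.
Lower semicontinuity yields $F''(\bar u)v^2+G''(\bar u,w;v)\le0$, contrary to \eqref{eq:SSC}. This proves (iii).
\end{proof}

\section{Second subderivative of a mixed norm}\label{sec:sub}

From now on, $X=Y=L^2(\Omega_T)$ and $G$ is given by \eqref{eq:G}.
Throughout this section we fix $\bar u\in\Uad$ and an element $w$ of the convex subdifferential $\partial G(\bar u)$.
The tangent cone of $\Uad$ at $\bar u$, i.e., the closure of the cone of feasible directions, is
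\[
 \TT=\{v\in X\mid v\ge0\text{ a.e.\ on }\{\bar u=\alpha\},\ v\le0\text{ a.e.\ on }\{\bar u=\beta\}\}.
\]
We define the first-order term and the critical cone by
\begin{equation}\label{eq:K}
 \psi(v):=\mu j'(\bar u;v)-\dual wv,\qquad \KK:=\{v\in\TT\mid\psi(v)=0\}.
\end{equation}
Since $w\in\partial G(\bar u)$, the continuous functional $\psi$ is nonnegative on feasible directions. Hence
\begin{equation}\label{eq:psi}
 \psi(v)\ge0\qquad\forall v\in\TT.
\end{equation}

\subsection{Reduction to a Hilbert norm}

We write $\Omega_T=A\times B\times C$, up to the order of the variables, according to the following table,
in which $\ast$ is a single point of mass one:
\[
\begin{array}{c|ccc}
 &A&B&C\\\hline
 j_1&\ast&\ast&\Omega_T\\
 j_2&\ast&(0,T)&\Omega\\
 j_3&\Omega&(0,T)&\ast
\end{array}
\]
Let $H:=L^2(B)$, and let $S\colon X\to L^2(A\times B)=L^2(A;H)$ be the bounded linear operator of integration over $C$.
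In all three cases,
\begin{equation}\label{eq:mixed}
 j(u)=\int_A\norm[\big]{S\abs u}_H .
\end{equation}
With $\bar u$ we associate
\[
 z:=S\abs{\bar u},\qquad r:=\norm z_H,\qquad A_+:=\{r>0\},\qquad e:=z/r\ \text{ on }A_+,\qquad Z:=\{r=0\}\times B\times C .
\]
Thus $r$ is a scalar function on $A$, the values of $z$ and $e$ are nonnegative elements of $H$, and $\bar u=0$ a.e.\ on $Z$.
For $v\in X$ we put
\[
 \ell(v):=\begin{cases}\sign(\bar u)\,v&\text{where }\bar u\ne0,\\ \abs v&\text{where }\bar u=0,\end{cases}
 \qquad\qquad b(v):=S\ell(v).
\]
By dominated convergence, $S\abs{\bar u+\tau v}=z+\tau b(v)+o(\tau)$ in $L^2(A;H)$ as $\tau\searrow0$.
We insert this in \eqref{eq:mixed} and use dominated convergence on $A$ to find
\begin{equation}\label{eq:jprime}
 j'(\bar u;v)=\int_{A_+}(e,b(v))_H+\int_{A\setminus A_+}\norm{b(v)}_H=\int_{A_+}(e,b(v))_H+j(\chi_Zv).
\end{equation}
Our candidate for $G''(\bar u,w;\cdot)$ is
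\begin{equation}\label{eq:Q}
 Q(v):=\delta_\KK(v)+\mu\int_{A_+}q(v)\in[0,\infty],
 \qquad
 q(v):=\frac{\norm{b(v)}_H^2-(e,b(v))_H^2}{r}.
\end{equation}
At a point of $A_+$, the second-order difference quotient of the norm of $H$ is
\[
 \rho_\tau(y):=\frac2{\tau^2}\bigl(\norm{z+\tau y}_H-r-\tau(e,y)_H\bigr),\qquad y\in H,\ \tau>0.
\]

\begin{lemma}\label{lem:hilbert}
At each point of $A_+$, the following holds.
\begin{enumerate}
\item $\rho_\tau(y)\ge2(p,y)_H-\norm{z+\tau y}_H\norm p_H^2$ for all $p\in H$ with $(p,e)_H=0$.
\item $0\le\rho_\tau(y)\le\norm y_H^2/r$.
\item If $\tau_k\searrow0$ and $y_k\to y$ in $H$, then $\rho_{\tau_k}(y_k)\to\bigl(\norm y_H^2-(e,y)_H^2\bigr)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{e+\tau p}_H=(1+\tau^2\norm p_H^2)^{1/2}\le1+\frac12\tau^2\norm p_H^2$, so the Cauchy--Schwarz inequality gives
\[
 r+\tau(e,y)_H+\tau^2(p,y)_H=(e+\tau p,z+\tau y)_H\le\bigl(1+\tfrac12\tau^2\norm p_H^2\bigr)\norm{z+\tau y}_H .
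\]
This is (i), and $p=0$ shows $\rho_\tau\ge0$.
Next, $\norm{z+\tau y}_H=r+\tau s$ with $s:=(e,y)_H+\frac\tau2\rho_\tau(y)$.
Squaring this equation yields $r\rho_\tau(y)=\norm y_H^2-s^2$, which proves (ii).
By (ii), the numbers $s_k$ belonging to $\tau_k$ and $y_k$ converge to $(e,y)_H$, and (iii) follows.
\end{proof}

The next lemma links $\Delta_\tau$ to $\rho_\tau$.

\begin{lemma}\label{lem:split}
If $\tau>0$ and $\bar u+\tau v\in\Uad$, then
\begin{equation}\label{eq:split}
 \Delta_\tau(v)\ge\frac2\tau\psi(v)+\mu\int_{A_+}\rho_\tau(b(v)),
\end{equation}
and both terms on the right are nonnegative. Equality holds if $\bar u\,(\bar u+\tau v)\ge0$ a.e.
\end{lemma}

\begin{proof}
Pointwise, $\abs{\bar u+\tau v}=\abs[\big]{\abs{\bar u}+\tau\ell(v)}$.
Integration over $C$ gives $S\abs{\bar u+\tau v}\ge\abs{z+\tau b(v)}$, whence
\[
 j(\bar u+\tau v)\ge\int_A\norm{z+\tau b(v)}_H
 =j(\bar u)+\tau j'(\bar u;v)+\frac{\tau^2}2\int_{A_+}\rho_\tau(b(v))
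\]
by \eqref{eq:jprime}. This is \eqref{eq:split}.
If $\bar u\,(\bar u+\tau v)\ge0$, then $\abs{\bar u}+\tau\ell(v)\ge0$, and the inequalities are equalities.
Nonnegativity follows from \eqref{eq:psi} and Lemma~\ref{lem:hilbert}(ii).
\end{proof}

\subsection{Lower bound}

The map $b$ is in general not weakly continuous, because $\ell$ contains an absolute value.
We control the defect by the first-order term, an idea taken from \cite[Lemma~3.8]{BW24}, which corrects \cite[Lemma~5.6]{CHW17}.
We then apply Lemma~\ref{lem:hilbert}(i) with one fixed function $p$.
This step is an elementary instance of duality for second subderivatives, for which see \cite{Do92,WW26}.

\begin{lemma}\label{lem:lower}
If $\tau_k\searrow0$ and $v_k\weakly v$ in $X$, then $\liminf_{k\to\infty}\Delta_{\tau_k}(v_k)\ge Q(v)$.
\end{lemma}

\begin{proof}
We may assume that the limit inferior is finite.
After passing to a subsequence, it is a limit, all terms are finite, and $b(v_k)\weakly b(v)+\xi$ in $L^2(A;H)$ for some $\xi$.
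For every nonnegative $g\in L^2(A\times B)$, the functional $\int_A(g,b(\cdot))_H$ is convex and continuous,
hence weakly lower semicontinuous. Therefore $\xi\ge0$.

As $\bar u+\tau_kv_k\in\Uad$, we have $v_k\in\TT$, and thus $v\in\TT$.
Lemma~\ref{lem:split} gives $0\le\psi(v_k)\le\frac12\tau_k\Delta_{\tau_k}(v_k)\to0$.
By \eqref{eq:jprime} and the weak lower semicontinuity of $j$,
\[
 0=\lim_{k\to\infty}\psi(v_k)\ge\psi(v)+\mu\int_{A_+}(e,\xi)_H .
\]
Both summands are nonnegative. So $v\in\KK$, and $e\,\xi=0$ a.e.\ on $A_+\times B$.
Where $e$ vanishes, we have $S\abs{\bar u}=0$ and hence $b(v)=S\abs v\ge0$.
Consequently, $(e,\xi)_H=0$ and $(b(v),\xi)_H\ge0$ a.e.\ on $A_+$.
On $A_+$, the function $p:=\bigl(b(v)-(e,b(v))_H\,e\bigr)/r$ therefore satisfies
\[
 (p,e)_H=0,\qquad (p,\xi)_H\ge0,\qquad (p,b(v))_H=r\norm p_H^2=q(v).
\]
Let $A_n\subset A_+$ be the set where $\norm p_H\le n$. Lemmas~\ref{lem:split} and~\ref{lem:hilbert} yield
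\begin{align*}
 \lim_{k\to\infty}\Delta_{\tau_k}(v_k)
 &\ge\mu\lim_{k\to\infty}\int_{A_n}\Bigl(2(p,b(v_k))_H-\norm{z+\tau_kb(v_k)}_H\norm p_H^2\Bigr)\\
 &=\mu\int_{A_n}\Bigl(2(p,b(v)+\xi)_H-r\norm p_H^2\Bigr)
 \ge\mu\int_{A_n}q(v),
\end{align*}
where we used that $p$ is bounded on $A_n$ and that $\tau_kb(v_k)\to0$ in $L^2(A;H)$.
By monotone convergence, the right-hand side tends to $Q(v)$ as $n\to\infty$.
\end{proof}

\subsection{Recovery sequences}

For the matching upper bound we require a constant $M\ge0$ with
\begin{equation}\label{eq:M}
 \dual w{\chi_Zy}\le M\int_Z\abs y\qquad\forall y\in\TT .
\end{equation}
Cutting off critical directions is a familiar device, see \cite[Theorem~3.7]{CHW12}.
The removal of the set where $r$ is small and the diagonal argument follow
\cite[Theorem~4.3]{CHW17}, \cite[Lemma~3.2]{CW20} and \cite[Theorem~3.21]{BW24}.
The new ingredient is estimate \eqref{eq:cut}, which allows the cut-off direction to leave $\KK$.

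\begin{lemma}\label{lem:upper}
Assume \eqref{eq:M}. For every $v\in X$ and every $\tau_k\searrow0$, there are $v_k\to v$ in $X$ with
$\limsup_{k\to\infty}\Delta_{\tau_k}(v_k)\le Q(v)$.
\end{lemma}

\begin{proof}
If $Q(v)=\infty$, take $v_k=v$. So let $Q(v)<\infty$, and in particular $v\in\KK$.

\emph{Step 1: the cost of a cut-off.}
Let $E\subset\Omega_T$ be measurable.
We split $v-\chi_Ev=y_0+y_+$ into its part $y_0$ on $Z$ and its part $y_+$ outside $Z$. Both parts belong to $\TT$.
Since $\ell$ acts pointwise, $b(\chi_Ev)=b(v)-b(y_+)$ on $A_+$. Moreover, $j(\chi_Z\chi_Ev)\le j(\chi_Zv)$.
Hence \eqref{eq:jprime} gives $j'(\bar u;\chi_Ev)\le j'(\bar u;v)-j'(\bar u;y_+)$.
With $\psi(v)=0$, \eqref{eq:psi} and \eqref{eq:M}, we obtain
\begin{equation}\label{eq:cut}
 \psi(\chi_Ev)\le\psi(v)-\psi(y_+)+\dual w{y_0}\le M\int_{Z\setminus E}\abs v .
\end{equation}

\emph{Step 2: the choice of the cut-off.}
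For $k,n\in\N$, let $v_{k,n}:=\chi_{E_k\cap W_n}v$, where
\[
 E_k:=\{\alpha\le\bar u+\tau_kv\le\beta\}\cap\{\bar u\,(\bar u+\tau_kv)\ge0\},
 \qquad
 W_n:=Z\cup\bigl(\{r\ge1/n\}\times B\times C\bigr).
\]
We have $\chi_{W_n}\to1$ a.e.\ and, because $v\in\TT$, also $\chi_{E_k}\to1$ a.e.
By construction, \eqref{eq:split} holds with equality for $\tau_k$ and $v_{k,n}$.
We fix $n$ and let $k\to\infty$ in its two terms.

Let $\kappa$ be the smallest nonzero element of $\{\abs\alpha,\abs\beta\}$.
Almost everywhere on $Z\setminus E_k$ we have $\bar u=0$, so $\tau_kv$ violates one of the bounds $\alpha$, $\beta$.
This bound is nonzero, as $v\in\TT$. Thus $\tau_k\abs v\ge\kappa$ there, and \eqref{eq:cut} gives
\[
 0\le\frac{\psi(v_{k,n})}{\tau_k}\le\frac M{\tau_k}\int_{Z\setminus E_k}\abs v\le\frac M\kappa\int_{Z\setminus E_k}v^2\to0 .
\]
The integrand $\rho_{\tau_k}(b(v_{k,n}))$ of the second term vanishes on $\{0<r<1/n\}$.
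At almost every point of $\{r\ge1/n\}$ we have $b(v_{k,n})\to b(v)$ in $H$,
by Fubini's theorem and dominated convergence on $B\times C$.
On this set, Lemma~\ref{lem:hilbert} shows that the integrand tends to $q(v)$
and is dominated by $n\norm[\big]{S\abs v}_H^2\in L^1(A)$. Altogether,
\[
 \lim_{k\to\infty}\Delta_{\tau_k}(v_{k,n})=\mu\int_{\{r\ge1/n\}}q(v)\le Q(v).
\]

\emph{Step 3: a diagonal sequence.}
Choose $k_1<k_2<\dots$ such that $\Delta_{\tau_k}(v_{k,n})\le Q(v)+1/n$ for all $k\ge k_n$.
Put $v_k:=v_{k,n}$ for $k_n\le k<k_{n+1}$, and $v_k:=0$ for $k<k_1$.
This sequence satisfies the asserted inequality. Since $v_k\to v$ a.e.\ and $\abs{v_k}\le\abs v$, it converges to $v$ in $X$.
\end{proof}

\subsection{The three sparsity functionals}

We now read off the result for the norms \eqref{eq:js}.
Let $j_\Omega:=\norm\cdot_{L^1(\Omega)}$ and $\Omega_{\bar u}:=\{x\in\Omega\mid\norm{\bar u(x)}_{L^2(0,T)}>0\}$.

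\begin{theorem}[Second Subderivatives]\label{thm:sub}
Let $j\in\{j_1,j_2,j_3\}$, $\bar u\in\Uad$ and $w\in\partial G(\bar u)$. Then $G''(\bar u,w;\cdot)\ge Q$.
In particular, $G''(\bar u,w;\cdot)$ is nonnegative and equals $\infty$ outside $\KK$.
Suppose in addition that one of the following holds:
\[
 \textup{(a)}\ \ j=j_1,\qquad\quad
 \textup{(b)}\ \ j=j_2\text{ and }\bar u\ne0,\qquad\quad
 \textup{(c)}\ \ w\in L^\infty(\Omega_T).
\]
Then $G$ is strongly twice epi-differentiable at $\bar u$ for $w$, and $G''(\bar u,w;\cdot)=Q$.

For $v\in\KK$, we have $Q(v)=0$ if $j=j_1$ or $\bar u=0$. Otherwise,
\begin{align*}
 Q(v)&=\frac\mu{j_2(\bar u)}\biggl(\int_0^Tj_\Omega'(\bar u(t);v(t))^2\dt-j_2'(\bar u;v)^2\biggr)&&\text{for }j=j_2,\\
 Q(v)&=\int_{\Omega_{\bar u}}\frac\mu{\norm{\bar u(x)}_{L^2(0,T)}}
 \biggl[\int_0^Tv^2\dt-\biggl(\int_0^T\frac{\bar u\,v}{\norm{\bar u(x)}_{L^2(0,T)}}\dt\biggr)^2\biggr]\dx&&\text{for }j=j_3 .
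\end{align*}
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}.
Condition \eqref{eq:M} holds in case (a) with $M=\mu$, by \eqref{eq:psi} applied to $\chi_Zy$.
It holds in case (b) because $Z=\emptyset$, and in case (c) with $M=\norm w_{L^\infty(\Omega_T)}$.
Lemmas~\ref{lem:lower} and~\ref{lem:upper} then show that $G''(\bar u,w;\cdot)=Q$ and provide recovery sequences.

It remains to evaluate \eqref{eq:Q}.
If $\bar u=0$, then $A_+$ is a null set. Let $\bar u\ne0$.
For $j_1$, we have $H=\R$ and $e=1$, so $q=0$.
For $j_2$, we have $r=j_2(\bar u)$, $b(v)(t)=j_\Omega'(\bar u(t);v(t))$ and, by \eqref{eq:jprime}, $(e,b(v))_H=j_2'(\bar u;v)$.
For $j_3$, we have $A_+=\Omega_{\bar u}$, $r(x)=\norm{\bar u(x)}_{L^2(0,T)}$, $b(v)^2=v^2$ and $e\,b(v)=\bar u\,v/r$.
\end{proof}

With $w=-F'(\bar u)$, this contains \cite[Theorems~3.6, 3.13 and~3.21]{BW24} under the same hypotheses.
Case (c) with $j=j_2$ and $\bar u=0$ answers the question left open at the end of \cite[Example~3.14]{BW24}.
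Since the lemmas use only that $A$, $B$ and $C$ are finite measure spaces,
they also cover the norms with space and time interchanged.

The following example, which is not needed later, shows that some restriction on $w$ is necessary for $j_2$ and $j_3$.

\begin{example}
Let $\Omega_T=(0,1)^2$, $\mu=\beta=-\alpha=1$, $\bar u=0$ and $j\in\{j_2,j_3\}$.
Put $w(x,t):=g(t):=t^{-2/5}/\sqrt5$, so that $g$ is a unit vector in $H=L^2(0,1)$.
By the inequalities of Cauchy--Schwarz and Minkowski, $\dual wu\le j_2(u)\le j_3(u)$ for all $u\in X$, with equality for $u=w$.
Hence $w\in\partial G(0)$, $w\in\KK$ and $Q(w)=0$.
Now let $\tau_k\searrow0$ and $v_k\weakly w$ with $\tau_kv_k\in\Uad$.
Then $y_k:=\int_\Omega\abs{v_k}\dx\le1/\tau_k$, and the numbers $m_k:=\norm{y_k}_H=j_2(v_k)$ are bounded and eventually exceed $1/2$.
For large $k$ we thus have $m_kg-y_k\ge1/\tau_k$ on the set $\{g\ge4/\tau_k\}$,
whose measure is $\gamma\tau_k^{5/2}$ with a constant $\gamma>0$. It follows that
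\[
 \Delta_{\tau_k}(v_k)\ge\frac2{\tau_k}\bigl(m_k-(g,y_k)_H\bigr)
 =\frac{\norm{m_kg-y_k}_H^2}{\tau_km_k}\ge\frac{\gamma}{m_k\sqrt{\tau_k}}\to\infty .
\]
Therefore $G''(0,w;w)=\infty\ne Q(w)$.
\end{example}

\section{Application to a semilinear parabolic problem}\label{sec:ocp}

We finally consider \eqref{eq:prob} with
\[
 F(u):=\int_{\Omega_T}L(x,t,y_u(x,t))\,\mathrm d(x,t)+\frac\nu2\norm u_X^2,\qquad\nu\ge0,
\]
where $X=L^2(\Omega_T)$ and $y_u$ is the weak solution of
\[
 \partial_ty+\mathcal Ay+a(\cdot,y)=u\ \text{ in }\Omega_T,\qquad
 y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0\ \text{ in }\Omega .
\]
As in \cite[Section~4]{BW24}, the elliptic operator $\mathcal A$ and the remaining data
are assumed to satisfy \cite[Assumptions~1--3]{CHW17}.
These assumptions enter only through the following known facts, none of which involves $j$.

\begin{lemma}[{\cite[Theorems~2.1 and~2.3, Lemma~5.2]{CHW17}}]\label{lem:F}
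The functional $F$ is well defined and of class $C^2$ on $L^\infty(\Omega_T)$.
Let $\bar u\in\Uad$, and for $v\in X$ let $\zeta_v$ solve
$\partial_t\zeta+\mathcal A\zeta+\partial_ya(\cdot,y_{\bar u})\zeta=v$ with zero initial and boundary values.
\begin{enumerate}
\item The adjoint state $\bar\varphi$ and the function
$\sigma:=\partial_y^2L(\cdot,y_{\bar u})-\bar\varphi\,\partial_y^2a(\cdot,y_{\bar u})$ belong to $L^\infty(\Omega_T)$, and
\[
 F'(\bar u)=\bar\varphi+\nu\bar u,\qquad
 F''(\bar u)(v_1,v_2)=\int_{\Omega_T}\bigl(\sigma\,\zeta_{v_1}\zeta_{v_2}+\nu\,v_1v_2\bigr).
\]
\item For each $\eta>0$ there is $\varepsilon>0$ such that
$\abs{F''(u)v^2-F''(\bar u)v^2}\le\eta\norm{\zeta_v}_X^2$
for all $v\in X$ and all $u\in\Uad$ with $\norm{u-\bar u}_X\le\varepsilon$.
\end{enumerate}
\end{lemma}

The linear map $v\mapsto\zeta_v$ is compact on $X$, by the parabolic energy estimate and the Aubin--Lions lemma \cite{Simon86}.
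So $F''(\bar u)$ is a bounded bilinear form on $X$, and
\begin{equation}\label{eq:compact}
 v\mapsto F''(\bar u)v^2-\nu\norm v_X^2\quad\text{is sequentially weakly continuous.}
\end{equation}
By Taylor's theorem, the remainder in \eqref{eq:taylor} equals
$\frac12\tau_k^2\bigl(F''(\bar u+\theta_k\tau_kv_k)-F''(\bar u)\bigr)v_k^2$ for some $\theta_k\in[0,1]$,
and this is $o(\tau_k^2)$ by Lemma~\ref{lem:F}(ii).
Thus Assumption~\ref{asm:standing} holds.

\begin{theorem}[Second-Order Conditions]\label{thm:ocp}
Let $j\in\{j_1,j_2,j_3\}$, $\bar u\in\Uad$ and $w:=-F'(\bar u)$, and let $\KK$ and $Q$ be given by \eqref{eq:K} and \eqref{eq:Q}.
If $w\in\partial G(\bar u)$, then $G$ is strongly twice epi-differentiable at $\bar u$ for $w$, with $G''(\bar u,w;\cdot)=Q$.
Moreover, the following holds.
\begin{enumerate}
\item Let $\nu\ge0$. If $\bar u$ is a local minimizer of \eqref{eq:prob} in $L^2(\Omega_T)$, then
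\[
 w\in\partial G(\bar u)\qquad\text{and}\qquad F''(\bar u)v^2+Q(v)\ge0\quad\forall v\in\KK .
\]
\item Let $\nu>0$. The growth condition \eqref{eq:QG} holds in $L^2(\Omega_T)$ with some $c>0$ if and only if
\begin{equation}\label{eq:ssc_ocp}
 w\in\partial G(\bar u)\qquad\text{and}\qquad F''(\bar u)v^2+Q(v)>0\quad\forall v\in\KK\setminus\{0\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:F}(i), $w\in L^\infty(\Omega_T)$. So the first assertion is case (c) of Theorem~\ref{thm:sub}.

Let $\bar u$ be a local minimizer. For $u\in\Uad$ and $\tau\searrow0$, the convexity of $G$ gives
\[
 0\le\frac{J(\bar u+\tau(u-\bar u))-J(\bar u)}\tau\le G(u)-G(\bar u)-\dual w{u-\bar u}+o(1).
\]
Hence $w\in\partial G(\bar u)$.
Now Theorem~\ref{thm:abstract}(i) proves (i) when $c=0$, and the ``only if'' part of (ii) when $c>0$.

Conversely, let $\nu>0$ and assume \eqref{eq:ssc_ocp}. Since $Q=\infty$ outside $\KK$, condition \eqref{eq:SSC} holds.
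By \eqref{eq:compact}, the map $v\mapsto F''(\bar u)v^2$ is sequentially weakly lower semicontinuous,
and $F''(\bar u)v_k^2\to\nu$ for unit vectors $v_k\weakly0$.
As $w\in\partial G(\bar u)$ implies $\Delta_\tau\ge0$, this gives \eqref{eq:NDC}.
Theorem~\ref{thm:abstract}(iii) completes the proof.
\end{proof}

Theorem~\ref{thm:ocp} contains \cite[Theorems~4.8 and~4.10]{BW24}, including the growth in an $L^2(\Omega_T)$-ball for $j_3$.
For $j=j_2$ and $\bar u=0$ it adds two facts.
The necessary condition holds in this case too. It was stated in \cite[Theorem~4.3]{CHW17},
but \cite{BW24} found a gap in the proof and excluded the case.
Furthermore, the subderivative vanishes on $\KK$.
Thus the sufficient condition of \cite{BW24}, which appeared to be weaker than that of \cite[Theorem~5.8]{CHW17}, coincides with it.

\end{document}
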